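# Revenue Guarantees of Automated Mechanism Design: Mixed Bundling and the Power of One Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based automated mechanism design searches a hierarchy of VCG-based combinatorial auctions for one with high revenue. Balcan, Sandholm, and Vitercik showed that uniform convergence needs only polynomially many samples for the mixed bundling auctions at the bottom of this hierarchy, and exponentially many for the classes above them. We ask how much revenue a designer gives up by staying at the bottom. For $n$ independent bidders with subadditive valuations over independent regular items, the answer is a factor of $\Theta(\sqrt n)$. The better of separate selling and pure bundling can lose a factor of $\Omega(n)$. The $\sqrt n$ guarantee is attained from a single sample, and it holds for arbitrary combinatorial valuations when the benchmark is median welfare. We then show that a shortage of data is no reason to accept this loss: one sample also defines a $\lambda$-auction that earns a constant fraction of the optimal Bayesian revenue.

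## 1 Introduction

No general description of the revenue-maximizing combinatorial auction is known, and sellers rarely know the distribution of their bidders' values. Sample-based *automated mechanism design* addresses both difficulties. The designer fixes a parameterized family of strategy-proof auctions and uses sampled valuations to choose a member [20].

Balcan, Sandholm, and Vitercik [3] determined how much data the standard families need before average revenue on the samples reliably predicts expected revenue. Their bounds split the families into two groups. Mixed bundling auctions, with or without item reserve prices, need polynomially many samples. All the richer families need exponentially many.

These bounds compare a learned auction with the best member of its own family. They do not say whether that member is any good. We therefore ask: *what fraction of the optimal revenue can the easily learned families guarantee, and must a designer with little data settle for it?*

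### 1.1 The Hierarchy of Auction Classes

Every auction in the hierarchy modifies the VCG mechanism. An *affine maximizer auction* weights the bidders and adds a boost to the welfare of each allocation. A *$\lambda$-auction* uses boosts but no weights [18]. A *mixed bundling auction* (MBA) has one parameter $c$, the boost for giving all items to a single bidder [18]. It is VCG when $c=0$ and approaches pure bundling as $c$ grows. Adding a reserve price for each item gives a *mixed bundling auction with reserve prices* (MBARP) [27].

With $n$ bidders and $m$ items, MBAs have pseudo-dimension 2, while uniform convergence over $\lambda$-auctions needs $\Omega(n^m)$ samples [3].

### 1.2 Summary of Results and Techniques

Bidders are independent throughout, but need not be identically distributed. A *sample* is one valuation profile. Expected revenue is averaged over the sample, the designer's coins, and the actual bidders. Every auction we output is deterministic and strategy-proof.

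Our first result allows complementarities, correlation across items, and arbitrary tails.

**Theorem 1.** *There is a randomized rule that turns one sample into an MBARP with expected revenue at least*
$$\frac{M}{7000\sqrt{\min\{n,m\}}},$$
*where $M$ is any median of the optimal welfare.*

The proof starts from the observation of [3] that, on a fixed profile, MBA revenue rises with $c$ up to a tipping point and then falls. Let $x$ list the bidders' values in the efficient allocation. We show that the area under the revenue curve just before the tipping point is at least about $\|x\|_2^2/2$. Talagrand's inequality shows that the tipping point typically moves by only $O(\|x\|_2)$ between profiles. A random boost near the sample's tipping point therefore earns on the order of $\|x\|_2$, while the welfare is $\|x\|_1$.

Next we compare with OPT, the optimal revenue of any randomized Bayesian incentive compatible mechanism. We call a distribution *regular subadditive* if valuations are subadditive over independent items and single-item values are regular (see Section 2.1).

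**Theorem 2.**

*(a) On every regular subadditive distribution, the rule of Theorem 1 earns $\Omega(\mathrm{OPT}/\sqrt n)$.*

*(b) For every $n$ there is a distribution with additive bidders and i.i.d. regular item values on which every MBARP earns $O(\mathrm{OPT}/\sqrt n)$.*

*(c) On another such distribution, second-price auctions with reserves earn $O(\mathrm{OPT}/n)$, whether they sell the items separately or as one bundle.*

Mixing thus improves the worst-case loss of the two pure formats from $n$ to $\sqrt n$. One sample achieves this rate, and full knowledge of the distribution does not improve it. Moving up one level in the hierarchy does.

**Theorem 3.** *Given a sample $s$, let $\lambda_s(o)$ be the largest welfare that the bidders who receive nothing in allocation $o$ could obtain, under their sampled valuations, from the items that $o$ leaves unsold. On every regular subadditive distribution, the $\lambda$-auction with boosts $\lambda_s$ has expected revenue at least $\mathrm{OPT}/C$, where $C$ is an absolute constant.*

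This is consistent with the $\Omega(n^m)$ bound because the rule never estimates an auction's revenue. We have not optimized constants, and our proof gives only $C<10^8$. As elsewhere in the hierarchy, running these auctions requires exact winner determination.

### 1.3 Additional Related Research

The generalization bounds of [3] were sharpened in [4]. Palfrey [23] compared bundled and separate auctions, and Jehiel, Meyer-ter-Vehn, and Moldovanu [18] showed that mixing can beat both. Okada and Mikami [22] prove that mixed bundling is optimal in certain markets with two bidders and two items. We know of no earlier tight worst-case ratio for MBARPs as the number of bidders grows.

For additive bidders, Babaioff et al. [2] show that separate selling is an $O(\log m)$-approximation, and that pure bundling does not remove the logarithm when there are many bidders. Our hard instance uses their equal-revenue construction. The new step is to control all combinations of boosts and reserves. Our exponent is reminiscent of public-good problems, where an agent's chance of being pivotal is of order $1/\sqrt n$ [19].

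With a known distribution, constant revenue approximations exist for additive bidders [28] and XOS bidders [6]. For many subadditive bidders, the best published ratio we know is the $O(\log\log m)$ of Dütting, Kesselheim, and Lucier [12]. Their mechanism uses the full distribution, though it needs no regularity.

Single-sample revenue guarantees are known for single-parameter [11], unit-demand [1, 10], and additive bidders [13]. Cai and Daskalakis [5] handle XOS bidders with polynomially many samples. Recent single-sample results for XOS and subadditive bidders [7, 24] concern online welfare rather than revenue.

Theorem 3 builds on two earlier ideas. Letting a bidder compete against a duplicate, with at most one of them winning, is due to Hartline and Roughgarden [15]. Using a sample's utility as an entry fee is due to Goldner and Karlin [13]. For one additive bidder and her duplicate, Huang [16] proves that a grand-bundle auction earns the full one-bidder optimum.

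## 2 Preliminaries

### 2.1 Mechanism design background

**Notation.** Each valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ is monotone, with $v_i(\emptyset)=0$. An allocation $o=(o_1,\dots,o_n)$ consists of disjoint bundles. We write
$$W(v)=\max_o\sum_i v_i(o_i),\qquad B(v)=\max_i v_i([m]).$$
A median $M$ satisfies $\Pr[W\ge M]\ge1/2$ and $\Pr[W\le M]\ge1/2$. OPT is the supremum of expected revenue over Bayesian incentive compatible, interim individually rational mechanisms. We make the usual measurability assumptions.

**Auction classes.** Let $\Phi=\max_o\{\sum_i v_i(o_i)+\lambda(o)\}$, and let $\Phi_{-i}$ be the same maximum with $v_i$ replaced by zero. The $\lambda$-auction selects a maximizer $o$, breaking ties toward higher welfare. It charges
$$p_i=v_i(o_i)-(\Phi-\Phi_{-i})\in[0,v_i(o_i)].\tag{1}$$
The MBARP with parameters $c,r_1,\dots,r_m\ge0$ has
$$\lambda(o)=c\cdot\mathbf 1[o_i=[m]\text{ for some bidder }i]+\sum_{j\text{ unsold in }o}r_j.$$
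An MBA has all $r_j=0$, and we write $rev_c(v)$ for its revenue.

**Regular subadditive distributions.** Following [6, 25], bidder $i$ has a type $t_i=(t_{i1},\dots,t_{im})$, and all $nm$ coordinates are independent. Her valuation $v_i(T)=v_i(t_i,T)$ is subadditive in $T$ and depends only on the coordinates $(t_{ij})_{j\in T}$.

Write $V_{ij}=v_i(\{j\})=Q_{ij}(\xi_{ij})$, where $Q_{ij}$ is nonincreasing and $\xi_{ij}$ is uniform on $(0,1)$. We regard $\xi_{ij}$ as part of $t_{ij}$, adding randomness to split atoms if necessary. *Regularity* means that $q\mapsto qQ_{ij}(q)$ is concave.

### 2.2 Concentration background

For a set $A$ in a finite product of probability spaces, define
$$d_c(t,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \inf_{y\in A}\sum_{e:\,t_e\ne y_e}\alpha_e,\qquad d_2(t,A)=\min_{y,y'\in A}\big|\{e:t_e\notin\{y_e,y'_e\}\}\big|.$$

**Theorem 4** (Talagrand [26, Theorems 4.1.1 and 3.1.1]). *We have $\mathbb E\,e^{d_c(t,A)^2/4}\le1/\Pr[A]$ and $\mathbb E\,2^{d_2(t,A)}\le1/\Pr[A]^2$.*

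When $\Pr[A]\ge1/2$, Markov's and Jensen's inequalities give
$$\Pr[d_c(t,A)\ge4]<0.04,\qquad \mathbb E\,d_2(t,A)\le2.\tag{2}$$

### 2.3 Bounds on the optimal revenue

Fix a regular subadditive distribution. A *threshold system* consists of numbers $\theta_{ij}\ge0$ and $q_{ij}\le1/2$ such that
$$\Pr[V_{ij}>\theta_{ij}]\le q_{ij}\le\Pr[V_{ij}\ge\theta_{ij}],\qquad \sum_jq_{ij}\le1.$$
Bidder $i$ is *high* on item $j$ if $\xi_{ij}\le q_{ij}$. In that case $V_{ij}\ge\theta_{ij}$, and otherwise $V_{ij}\le\theta_{ij}$. Let $H_i$ be the set of items on which she is high, and let
$$W^{\rm low}=\max_o\sum_iv_i(o_i\setminus H_i).$$

The first lemma is a variant of the benchmark of Cai and Zhao [6]. Both lemmas are proved in Appendix A.

**Lemma 1.** *For every threshold system, $\mathrm{OPT}\le2\,\mathbb EW^{\rm low}+8\sum_{i,j}q_{ij}\theta_{ij}$.*

**Lemma 2.** $\mathrm{OPT}\le14M$.

## 3 The Revenue of Mixed Bundling Auctions

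### 3.1 A Revenue Guarantee from One Sample

In this subsection valuations are arbitrary. For each profile $v$, fix an efficient allocation $o$ and define
$$x_i=v_i(o_i),\qquad \sigma(v)=\Big(\sum_ix_i^2\Big)^{1/2},\qquad c^*(v)=W(v)-B(v).$$
The number $c^*(v)$ is the tipping point at which an MBA switches to selling the grand bundle.

**Lemma 3.** *If $W(v)\ge2B(v)$, then*
$$\int_{c^*(v)-B(v)}^{c^*(v)}rev_c(v)\,dc\ \ge\ \frac{\sigma(v)^2-B(v)^2}{2}.$$

*Proof.* Let $0\le c<c^*$. Since $B+c<W$, the MBA selects an efficient allocation and $\Phi=W$. By (1),
$$rev_c(v)=\sum_i\big(x_i-(W-\Phi_{-i})\big).$$
Every term is nonnegative because $\Phi_{-i}\ge W-x_i$.

Let $i_0$ be a bidder with $v_{i_0}([m])=B$. For $i\ne i_0$ we have $\Phi_{-i}\ge B+c$, so
$$rev_c(v)\ge\sum_{i\ne i_0}\big(x_i-(c^*-c)\big)^+.$$
Every $x_i$ is at most $B\le c^*$. The $i$th term therefore integrates to $x_i^2/2$, and the omitted square $x_{i_0}^2$ is at most $B^2$. ∎

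**The rule.** Given a sample $s$, toss a fair coin.

- On heads, set every reserve to $B(s)$ and set $c=(m-1)B(s)$.
- On tails, use no reserves and set $c=\big(c^*(s)+5\sigma(s)U\big)^+$, where $U$ is uniform on $[-1,1]$.

**Lemma 4.** *On heads, the revenue is at least $B(s)$ whenever $B(v)\ge B(s)$.*

*Proof.* Write $b=B(s)$ and assume $b>0$. Selling nothing has boosted welfare $mb$. Selling the grand bundle to its highest bidder has at least as much, so something is sold. Taking back any winner's bundle raises $\lambda$ by at least $b$, whether or not it is the grand bundle. By (1), that winner pays at least $b$. ∎

*Proof of Theorem 1.* Assume $M>0$ and let $h=M/\sqrt{\min\{n,m\}}$.

First suppose $\Pr[B\ge h/2]\ge1/5$. By symmetry, $\Pr[B(v)\ge B(s)\ge h/2]\ge1/50$. Lemma 4 shows that the rule earns at least $h/200$.

Now suppose $\Pr[B\ge h/2]<1/5$. View a profile as having one coordinate per bidder, and let $A=\{y:W(y)\le M\}$. For $y\in A$, evaluating the efficient allocation of $v$ at $y$ gives
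$$M\ge W(v)-\sum_{i:\,y_i\ne v_i}x_i.$$
Hence $W(v)\le M+\sigma(v)\,d_c(v,A)$. By (2), the set
$$G=\{v:\ M\le W(v)\le M+4\sigma(v),\ \ B(v)<h/2\}$$
has probability at least $0.5-0.04-0.2>1/4$.

At most $\min\{n,m\}$ of the $x_i$ are nonzero. So on $G$, Cauchy–Schwarz gives $W\ge\sigma\ge h>2B$. It follows that
$$[c^*(v)-B(v),\,c^*(v)]\subseteq[M-\sigma(v),\,M+4\sigma(v)]\qquad\text{for }v\in G.\tag{3}$$

For $k\ge0$, let $G_k=\{v\in G:2^kh\le\sigma(v)<2^{k+1}h\}$. Suppose that $s,v\in G_k$ and $\sigma(v)\le\sigma(s)$. This has probability at least $\Pr[G_k]^2/2$. Applying (3) to both profiles shows that the interval in Lemma 3 lies within distance $5\sigma(s)$ of $c^*(s)$. The revenue on tails, averaged over $U$, is therefore at least
$$\frac1{10\sigma(s)}\cdot\frac{3\sigma(v)^2}{8}\ \ge\ \frac{3}{160}\,2^kh.$$

By Cauchy–Schwarz again,
$$\sum_k2^k\Pr[G_k]^2\ \ge\ \frac{\Pr[G]^2}{\sum_k2^{-k}}\ \ge\ \frac1{32}.$$
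The rule earns at least $\frac12\cdot\frac12\cdot\frac3{160}\cdot\frac1{32}\,h>h/7000$. ∎

### 3.2 A Matching Bound for All MBARPs

Let $n\ge2$. The bidders are additive, with independent item values satisfying $\Pr[v_{ij}\ge z]=1/z$ for $z\ge1$. This distribution is regular because $qQ(q)=1$. Write $L=1+\ln m$.

**Theorem 5.** *On this distribution, every MBARP has expected revenue at most $71nm+90mL^2$.*

The boost acts as an entry fee whose size is determined by the other bidders' values. We show that a large fee is rarely accepted, and that no choice of reserves makes the fee reliably moderate.

Fix $c$ and $r$. Let $J=\{j:r_j<m\}$, $m'=|J|$, and $Y_i=\sum_j(v_{ij}-r_j)^+$.

**Lemma 5.** *If $z\ge2m'L$, then $z\Pr[Y_i\ge z]\le33m$.*

*Proof.* The claim is trivial for $z<10m$. Otherwise, truncate each of bidder $i$'s values at $z$. This changes $Y_i$ with probability at most $m/z$. The truncated sum has mean at most
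$$m'L+m\ln(z/m)\le z/2+z/4.$$
Its variance is at most $m\,\mathbb E\min\{v_{ij},z\}^2\le2mz$. By Chebyshev's inequality, it reaches $z$ with probability at most $32m/z$. ∎

Let $F=\sum_j\max\{r_j,\max_lv_{lj}\}$. Define $F_{-i}$ and $B_{-i}$ by omitting bidder $i$ from $F$ and $B$, and put
$$e_i=B_{-i}+c-F_{-i}.$$
This quantity is independent of $v_i$.

**Lemma 6.** $\displaystyle 2m'L\cdot\Pr[0\le e_i\le2m'L]\le\frac{44mL^2}{n-1}+4m.$

*Proof.* Since $L\le m$, we may assume $m'\ge3$. Consider the $N=(n-1)m'$ values $v_{lj}$ with $l\ne i$ and $j\in J$. Let $y$ be the third largest. Their reciprocals are independent uniform variables, so $\mathbb E[1/y]=3/(N+1)$.

Condition on the unordered pair of positions holding the two largest of these values, and on the values in all other positions. The two remaining values $y_1,y_2$ are independent, each with density $y/z^2\le1/y$ on $z>y$.

Call the conditioning *good* if $y\ge m$ and the two positions involve different bidders and different items. By Markov's inequality and symmetry, it fails to be good with probability at most
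$$\frac{3m}N+\frac1{n-1}+\frac1{m'}.$$

Under a good conditioning, $y_1$ and $y_2$ each exceed their item's reserve and all its other values in $v_{-i}$. So there are constants $a,a_0,a_1,a_2$ with
$$F_{-i}=y_1+y_2+a,\qquad B_{-i}=\max\{y_1+a_1,\ y_2+a_2,\ a_0\}.$$
Thus $e_i$ always equals one of three random variables, which are translates of $-y_2$, $-y_1$, and $-y_1-y_2$. Each has density at most $1/y$. The conditional probability that $0\le e_i\le2m'L$ is therefore at most $6m'L/y$.

Altogether, the left side of the lemma is at most
$$2m'L\Big(\frac{18m'L}N+\frac{3m}N+\frac1{n-1}+\frac1{m'}\Big)\le\frac{44mL^2}{n-1}+2m.\qquad∎$$

*Proof of Theorem 5.* We have $\Phi=\max\{F,B+c\}$ and $\Phi_{-i}=\max\{F_{-i},B_{-i}+c\}$. We split the revenue according to the outcome.

*Some bidder $i$ receives the grand bundle.* She pays $z_i=\Phi_{-i}-c$, which is independent of $v_i$ and is at most $v_i([m])$. Nobody else pays. The revenue from such outcomes is at most
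$$2mL+\sum_iz_i\,\mathbf 1\big[2mL<z_i\le v_i([m])\big].\tag{4}$$
By Lemma 5 with zero reserves, its expectation is at most $2mL+33nm$.

*Nobody receives the grand bundle.* Then $\Phi=F$. Let $\pi_{ij}=\max\{r_j,\max_{l\ne i}v_{lj}\}$. Since $F-F_{-i}=\sum_{j\in o_i}(v_{ij}-\pi_{ij})$, equation (1) gives
$$p_i=\sum_{j\in o_i}\pi_{ij}+e_i^+,\qquad e_i^+\le F-F_{-i}\le Y_i.$$
Because $\mathbb E[\pi_{ij}\mathbf 1[v_{ij}\ge\pi_{ij}]]\le1$, the item prices contribute at most $nm$ in total. By Lemmas 5 and 6, the fees contribute at most
$$\sum_i\mathbb E\big[e_i^+\mathbf 1[Y_i\ge e_i]\big]\le n\Big(37m+\frac{44mL^2}{n-1}\Big)\le37nm+88mL^2.$$
Adding the three contributions proves the theorem. ∎

A fixed entry fee does much better, as in [2].

**Lemma 7.** *If $\ell=\ln(1+m/(2n))\ge8$, then $\mathrm{OPT}\ge nm\ell/8$.*

*Proof.* For a fee of $m\ell/4$, offer each bidder the items on which she is strictly highest, each priced at the highest competing bid. This mechanism is strategy-proof and individually rational.

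Her surplus before the fee is a sum of $m$ independent terms $X_j=(v_{ij}-\max_{l\ne i}v_{lj})^+$. The competing bid is at most $2n$ with probability at least $1/2$, so $\Pr[X_j\ge z]\ge1/(2(z+2n))$. Hence $\sum_j\min\{X_j,m\}$ has mean at least $m\ell/2$ and variance at most $2m^2$. She accepts with probability at least $1-32/\ell^2\ge1/2$. ∎

*Proof of Theorem 2.* Part (a) follows from Theorem 1 and Lemma 2. For the other parts we may assume that $n$ is large.

For (b), take $m=\lceil e^{\sqrt n}\rceil$. Every MBARP earns $O(nm)$ by Theorem 5, while $\mathrm{OPT}=\Omega(n^{3/2}m)$ by Lemma 7.

For (c), take $m=\lceil e^n\rceil$, so that $\mathrm{OPT}=\Omega(n^2m)$. Separate auctions collect only the item prices, which total at most $nm$ in expectation. The revenue of a grand-bundle auction obeys (4), with $z_i$ the winning threshold of bidder $i$. Its expectation is therefore $O(nm)$. ∎

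## 4 The Revenue of $\lambda$-Auctions

We now prove Theorem 3. Throughout this section the distribution is regular subadditive.

### 4.1 The Paired Market

Pair each bidder with her sample, so that pair $i$ has two i.i.d. members $v_i^1=v_i$ and $v_i^2=s_i$. In the *paired market*, at most one member of each pair may receive items. Let $\Pi$ be the VCG revenue in this market. It equals the optimal welfare minus the marginal contributions of all $2n$ agents, so it does not depend on tie-breaking.

**Lemma 8.** *The $\lambda$-auction with boosts $\lambda_s$ has expected revenue at least $\mathbb E\Pi/2$.*

*Proof.* Here $\Phi$ is the optimal welfare of the paired market, and $\Phi-\Phi_{-i}$ is the marginal contribution of $v_i^1$. Ties favor the real bidders' welfare. The auction therefore collects at least the first members' total VCG payment under any optimal paired allocation. Exchanging $v$ and $s$ gives the same statement for the second members. The two revenues have equal expectations and sum to at least $\Pi$. ∎

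Fix an optimal paired allocation that allocates every item. Pair $i$ holds a possibly empty bundle $o_i$. The member who receives it is the pair's *representative*, and $x_i$ is her value for it.

Let $g_{-i}(T)$ be the optimal welfare of the other pairs from the items in $T$, and define
$$P_i(T)=g_{-i}([m])-g_{-i}([m]\setminus T),\qquad u_i^a=\max_T\{v_i^a(T)-P_i(T)\},\qquad \pi_i=P_i(o_i).$$
The prices $P_i$ are nonnegative, monotone, and independent of pair $i$.

The best welfare using only member $a$ of pair $i$ is $g_{-i}([m])+u_i^a$. Hence the representative has the larger $u_i^a$, and $x_i=\pi_i+\max_au_i^a$. The pair pays
$$p_i=\pi_i+\min\{u_i^1,u_i^2\},\qquad\text{and}\qquad \Pi=\sum_ip_i.\tag{5}$$
In particular, $p_i$ is at least the other member's value for $o_i$.

Conditional on the other pairs, choose $\mu_i\ge0$ with
$$\Pr[u_i^1>\mu_i]\le1/32\le\Pr[u_i^1\ge\mu_i].$$
Since $u_i^1$ and $u_i^2$ are conditionally i.i.d., (5) gives $\mathbb Ep_i\ge\mathbb E\mu_i/1024$. Therefore
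$$Z:=\Pi+\sum_i\mu_i\qquad\text{satisfies}\qquad\mathbb EZ\le1025\,\mathbb E\Pi.\tag{6}$$
It remains to bound OPT by a multiple of $\mathbb EZ$.

Let $\delta=1/16$, and choose $\beta\in\mathbb R^m_{\ge0}$ and $\tau\in\mathbb R^n_{\ge0}$ to minimize
$$\delta\sum_j\beta_j+\delta\sum_i\tau_i-\sum_{i,j}\mathbb E\min\{V_{ij},\beta_j+\tau_i\}.$$
This function is convex. It has a minimizer because $\mathbb E\min\{V_{ij},\theta\}=o(\theta)$ as $\theta\to\infty$.

Put $\theta_{ij}=\beta_j+\tau_i$. The subgradient optimality conditions supply numbers $q_{ij}$ between $\Pr[V_{ij}>\theta_{ij}]$ and $\Pr[V_{ij}\ge\theta_{ij}]$ such that

- $\sum_iq_{ij}\le\delta$, with equality if $\beta_j>0$;
- $\sum_jq_{ij}\le\delta$, with equality if $\tau_i>0$.

This is a threshold system, and we apply it to both members of each pair. With $\Gamma=\sum_j\beta_j+\sum_i\tau_i$, Lemma 1 gives
$$\mathrm{OPT}\le2\,\mathbb EW^{\rm low}+\Gamma/2,\tag{7}$$
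where $W^{\rm low}$ refers to the $n$ first members.

### 4.2 Bounding the Low Values

Let $\Lambda$ be the total value that the representatives have for their bundles after each discards the items on which she is high.

**Lemma 9.** $\mathbb EW^{\rm low}\le3\,\mathbb E\Lambda$.

*Proof.* Generate the first members' types as follows. Draw $z_{ij}$ from the law of $t_{ij}$ conditioned on not being high. Then, independently with probability $q_{ij}$, replace it by a draw conditioned on being high. By monotonicity, $W^{\rm low}\le W(z)$. Let $(T_i)$ be an efficient allocation for $z$.

Let $K$ be the set of items on which some agent is high. Call a pair *clean* if neither member is high on any item. Consider the following feasible allocation. In each clean pair, the first member receives $T_i\setminus K$. In every other pair, the representative keeps only her own high items from $o_i$.

By subadditivity, the optimal welfare is at most $\Lambda$ plus the total value of these kept bundles. Comparing it with the new allocation gives
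$$\Lambda\ge\sum_{i\text{ clean}}v_i(z_i,T_i\setminus K).$$

Given $z$, pair $i$ is clean with probability at least $7/8$. Given also that it is clean, items belong to $K$ independently, each with probability at most $2\delta\le1/2$. So $T_i\setminus K$ can be coupled to contain a uniformly random subset of $T_i$. By subadditivity, that subset has expected value at least $v_i(z_i,T_i)/2$. Thus $\mathbb E\Lambda\ge\frac7{16}\mathbb EW(z)$. ∎

**Lemma 10.** $\mathbb E\Lambda\le2\,\mathbb EZ+4\Gamma$.

*Proof.* Condition on all pairs except $i$. Let $A$ be the set of types whose utility at prices $P_i$ is at most $\mu_i$, so that $\Pr[A]\ge1/2$. Let $t$ be the representative's type, and choose $y,y'\in A$ attaining $d_2(t,A)$.

Split the items of $o_i$ on which she is not high into three sets: those where $t$ agrees with $y$, the remaining ones where $t$ agrees with $y'$, and the rest. If $T$ is the first set, then
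$$v_i(t,T)=v_i(y,T)\le\mu_i+P_i(T)\le\mu_i+\pi_i.$$
The same bound holds for the second set. The third has at most $d_2(t,A)$ items, and each such item $j$ is worth at most $\beta_j+\tau_i$. Her contribution to $\Lambda$ is therefore at most
$$2(\mu_i+\pi_i)+\sum_{j\in o_i}\beta_j+\tau_i\big(d_2(t_i^1,A)+d_2(t_i^2,A)\big).$$
Take expectations using (2), and sum over $i$. ∎

### 4.3 Bounding the Thresholds

Call pair $i$ *$j$-calm* if neither member is high on any item other than $j$, and both members satisfy
$$v_i^a(T)-P_i(T)\le\mu_i\qquad\text{for all }T\not\ni j.$$
This event does not depend on the pair's coordinates for item $j$. Conditional on those coordinates and on all other pairs, it fails with probability at most $2\delta+2/32=3/16$.

Call $(i,j)$ a *miss* if pair $i$ is $j$-calm and one of its members is high on $j$ but does not receive $j$. Each pair has at most one miss.

**Lemma 11.** *Every set $\mathcal M$ of misses with distinct items satisfies $\sum_{(i,j)\in\mathcal M}\theta_{ij}\le2Z$.*

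*Proof.* Let $(i,j)\in\mathcal M$. If $j\in o_i$, the high member who does not receive $j$ is not the representative. Then $\theta_{ij}\le p_i$, by the remark after (5). If $j\notin o_i$, calmness gives $x_i\le\pi_i+\mu_i$.

For each pair $h$, let $\mathcal M_h=\{(i,j)\in\mathcal M:j\in o_h,\ i\ne h\}$. Remove pair $h$. For each $(i,j)\in\mathcal M_h$, take $o_i$ away from pair $i$ and give $\{j\}$ to its high member. The result is feasible. Since $g_{-h}([m]\setminus o_h)=\sum_{i\ne h}x_i$, we obtain
$$\pi_h\ge\sum_{(i,j)\in\mathcal M_h}(\theta_{ij}-x_i).$$
Summing over $h$ and adding the misses with $j\in o_i$ gives
$$\sum_{(i,j)\in\mathcal M}\theta_{ij}\le\sum_h\pi_h+\sum_i(p_i+\mu_i)\le2Z.\qquad∎$$

**Lemma 12.** $\Gamma\le1264\,\mathbb EZ$.

*Proof.* Suppose $\beta_j>0$. The $2n$ agents are high on $j$ independently, with probabilities that are at most $\delta$ and sum to $2\delta$. Exactly two are high with probability at least
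$$(1-2\delta)\,\frac{(2\delta)^2-2\delta^2}{2}=\frac78\delta^2.$$
Conditional on all coordinates for item $j$, the pair or pairs containing these two agents are all $j$-calm with probability at least $5/8$. At least one of the two agents does not receive $j$. So item $j$ has a miss with probability at least $\delta^2/2$.

Apply Lemma 11 to one miss for each item that has one. This gives
$$\sum_j\beta_j\le4\delta^{-2}\,\mathbb EZ=1024\,\mathbb EZ.$$

Now suppose $\tau_i>0$. Let $E_{ij}$ be the event that the first member of pair $i$ is high on $j$, no member of another pair is high on $j$, and pair $i$ is $j$-calm. For fixed $i$ these events are disjoint, and $\Pr[E_{ij}]\ge\frac78\cdot\frac{13}{16}\,q_{ij}$. Hence
$$E_i=\Big(\bigcup_jE_{ij}\Big)\cap\{u_i^1\le\mu_i\}$$
has probability at least $\frac{91}{128}\delta-\frac1{32}\ge\delta/5$.

On $E_i\cap E_{ij}$, either $(i,j)$ is a miss or the first member receives $j$. In the latter case $\tau_i\le x_i\le\pi_i+\mu_i$. The misses obtained in this way have distinct items, so Lemma 11 gives
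$$\sum_{i:\,\tau_i>0}\tau_i\mathbf 1[E_i]\le3Z.$$
Thus $\sum_i\tau_i\le15\delta^{-1}\mathbb EZ=240\,\mathbb EZ$. ∎

*Proof of Theorem 3.* By (7) and Lemmas 9, 10, and 12,
$$\mathrm{OPT}\le12\,\mathbb EZ+24.5\,\Gamma\le31000\,\mathbb EZ.$$
By (6) and Lemma 8, $\mathbb EZ$ is at most 2050 times the expected revenue of the $\lambda$-auction. ∎

## 5 Conclusion

We determined the worst-case revenue cost of using the part of the hierarchy where uniform convergence is cheap. For regular subadditive bidders, mixed bundling with reserves loses a factor of $\Theta(\sqrt n)$, whether the designer has one sample or the whole distribution. The same single sample yields a $\lambda$-auction that loses only a constant factor. A class that needs exponentially many samples for uniform convergence can therefore offer the better guarantee even when almost no data is available.

## Appendix A: Proofs from Section 2

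We use the optimality of posted prices for one buyer and one item [14, 17, 21], in the following form. Suppose a buyer with value $V\ge0$ chooses optimally from a menu of lotteries that includes buying nothing for free. Then for any event $E$,
$$\mathbb E[\text{payment}\cdot\mathbf 1_E]\le\sup_zz\Pr[V\ge z,\ E].\tag{8}$$

In the next proof, the decomposition by favorite item follows [6, 9]. The price-halving step follows [25] and goes back to an argument attributed to Nisan [8].

*Proof of Lemma 1.* Fix a mechanism and a bidder, and drop her index. Let $\rho_j=2q_j\theta_j$. The function $R_j(q)=qQ_j(q)$ is concave and nonnegative. If $q_j>0$, continuity gives $R_j(q_j)=q_j\theta_j$. So $R_j(y)\le R_j(q_j)/(1-q_j)\le\rho_j$ for $y\le q_j$, and therefore
$$z\Pr[V_j\ge z,\ j\in H]\le\rho_j\qquad\text{for all }z.\tag{9}$$

Let $O(t)$ be the random bundle and $p(t)$ the expected payment of type $t$. Her *favorite* is her most valuable high item, with ties broken by index. Let $b(t)$ be her expected value for $O(t)$ after her favorite, if she has one, is removed. If she has no high item, individual rationality gives $p(t)\le b(t)$.

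Now fix $j$ and $t_{-j}$, and let $E$ be the set of resulting types with favorite $j$. Write $a(t)=\Pr[j\in O(t)]$. Consider selling item $j$ alone through the closure of the menu
$$\{(a(t),\,p(t)/2):t\in E\}\cup\{(0,0)\},$$
where each entry lists a probability and a price.

Let $t\in E$, and let $(a',p'/2)$ be any entry. Incentive compatibility, individual rationality, subadditivity, and monotonicity give
$$a(t)V_j+b(t)-p(t)\ \ge\ a'V_j-p'.$$
In particular, the menu's prices are bounded below, so a best entry for value $V_j$ exists. That entry also satisfies
$$a'V_j-p'/2\ \ge\ a(t)V_j-p(t)/2.$$
Adding the two inequalities gives $p(t)\le2b(t)+p'$. By (8) and (9), $\mathbb E[(p'/2)\mathbf 1_E\mid t_{-j}]\le\rho_j$. Averaging over $t_{-j}$ and summing over $j$ yields
$$\mathbb Ep\le2\,\mathbb Eb+2\sum_j\rho_j.$$

By subadditivity, $b(t)$ is at most her expected value for $O(t)\setminus H$ plus the sum of her values for high items other than the favorite. For $l$ to be such an item, another high item must be worth at least $V_l$. Given $t_l$ with $V_l>0$, this has probability at most $\sum_j\rho_j/V_l$, by (9). These items therefore contribute at most $\sum_lq_l\sum_j\rho_j\le\sum_j\rho_j$ in expectation. Hence
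$$\mathbb Ep\le2\,\mathbb E\,v(O\setminus H)+4\sum_j\rho_j.$$
Summing over bidders, whose bundles are disjoint, proves the lemma. ∎

*Proof of Lemma 2.* Take $\theta_{ij}=M$ and $q_{ij}=\Pr[V_{ij}>M]$. Since $W\ge\max_{i,j}V_{ij}$,
$$\prod_{i,j}(1-q_{ij})\ge\Pr[W\le M]\ge1/2.$$
So every $q_{ij}\le1/2$ and $\sum_{i,j}q_{ij}\le\ln2$, and we have a threshold system.

Let $A=\{W\le M\}$, viewed in the product of all $nm$ coordinates. Given a profile $t$, choose $y,y'\in A$ attaining $d_2(t,A)$. Take an allocation attaining $W^{\rm low}(t)$ and remove each bidder's high items. Split every bundle into the items where $t$ agrees with $y$, the remaining items where it agrees with $y'$, and the rest. Each item in the last group is worth at most $M$, so subadditivity gives
$$W^{\rm low}(t)\le W(y)+W(y')+M\,d_2(t,A).$$
By (2), $\mathbb EW^{\rm low}\le4M$. Lemma 1 now gives $\mathrm{OPT}\le(8+8\ln2)M\le14M$. ∎
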